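\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the phase transition in sampling from Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Restricted Boltzmann Machines are two-layer graphical models that are usually simulated by Gibbs sampling. For a family with $n$ nodes per layer and one parameter $c$, Kwon, Qin, Wang and Wei proved that the mixing time is logarithmic above a threshold $c_\star \approx -5.87$, polynomial at it, and exponential below it. We give a short proof of their theorem from calculus, a coupling and Hoeffding's inequalities. The main observation is that the chain contracts in one step with respect to a distance of the form $|e^{-\alpha x} - e^{-\alpha y}|$, even when $c = c_\star$. This also improves the upper bound at the threshold from $O(n^5)$ to $O(n \log n)$.
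\end{abstract}

\section{Introduction}

A Restricted Boltzmann Machine (RBM) is a model for two layers of binary variables in which only variables from opposite layers interact. Fitting one to data requires samples from the model. These are usually produced by a Gibbs sampler that refreshes the layers in turn, so the mixing time of this sampler affects the quality of training \cite{hinton}.

Few mixing bounds are specific to RBMs. Tosh \cite{tosh} proved logarithmic mixing when the weights are small. Feng, Guo and Yang \cite{fgy} proved polylogarithmic mixing when the biases are nonnegative and the nonzero weights exceed a positive constant. Kwon, Qin, Wang and Wei \cite{kqww} considered the model in which every weight equals $c/n$, and found the exact value $c_\star$ at which rapid mixing ends. In a related direction, Chen et al.\ \cite{cjmyz} used localization schemes to prove polynomial mixing of single-site dynamics for critical antiferromagnetic two-spin systems.

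The theorem of \cite{kqww} consists of four bounds, each with its own proof. For $c > c_\star$, a local contraction is combined with a drift condition. The upper bound at $c_\star$ passes through approximate log-concavity of the stationary distribution, an isoperimetric inequality, a close coupling condition and Cheeger's inequality. The two lower bounds compare the chain with a deterministic map. We obtain all four bounds from two short lemmas:
\begin{itemize}
\item Both upper bounds come from a global contraction in the distance $|e^{-\alpha x} - e^{-\alpha y}|$ (Lemma \ref{lem:upper}). The binomial generating function makes the expected distance after one step explicit. For $c<0$, the logarithm of the contraction factor is bounded by a concave function, and we choose $\alpha$ so that its maximum is at a known point. No information about the stationary distribution is needed.
\item Both lower bounds come from one estimate of how long the chain keeps alternating between the two sides of a fixed point (Lemma \ref{lem:lower}). This is the argument of \cite[Section 4]{kqww}, with the margin from the fixed point now allowed to shrink over time. With that change it covers $c_\star$ too, and the iterates of the deterministic map need not be analyzed.
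\end{itemize}

The deterministic map, the description of $c_\star$ through its fixed point, and the coupling that we use all appear in \cite{kqww}. Adapting the metric to the chain is also an established idea \cite{bdk,steinsaltz,madras}, and it has a counterpart in the potential method for correlation decay \cite{lly}. Our coupling step follows Wilson \cite{wilson} and Diaconis, Khare and Saloff-Coste \cite{dks}, who measure a monotone coupling with a monotone eigenfunction. The contribution here is the choice of an exponential in place of an eigenfunction, and the estimate showing that it contracts at the threshold.

\subsection{RBMs and their Gibbs sampler}

An RBM with weight matrix $W$ and bias vectors $a,b$ gives the configuration $(v,h) \in \{0,1\}^n \times \{0,1\}^{n'}$ a probability proportional to
\[
\exp(a^\top v + b^\top h + v^\top W h).
\]
Write $\sigma(z) = e^z/(1+e^z)$. An iteration of the Gibbs sampler first redraws the visible variables independently, with $v_i \sim \mathsf{Ber}(\sigma(a_i + (Wh)_i))$. Using the new $v$, it then redraws the hidden variables independently, with $h_j \sim \mathsf{Ber}(\sigma(b_j + (W^\top v)_j))$.

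\subsection{The setup}

As in \cite{kqww}, take $n' = n$, $a = b = 0$ and $W_{ij} = c/n$, where $c \in \mathbb{R}$ is fixed. The update of a layer then depends only on the average of the other layer. The averages of the successively updated layers form a Markov chain $(X_t)_{t \geq 0}$ on $\Omega_n = \{0, 1/n, \dots, 1\}$, with
\[
X_{t+1} \mid X_t = x \;\sim\; n^{-1}\,\mathsf{Bin}(n, m(x)), \qquad m(x) := \sigma(cx).
\]
Two of its steps correspond to one Gibbs iteration. We denote its transition kernel by $K_{c,n}$. All transition probabilities are positive, so there is a unique stationary distribution $\pi_{c,n}$.

\subsection{Main results}

Let $\|\mu - \nu\|_{\TV} = \max_A |\mu(A) - \nu(A)|$, and define the mixing time by
\[
\tau(K_{c,n}) = \min\Big\{ t \geq 0 : \max_{x \in \Omega_n} \|K_{c,n}^t(x,\cdot) - \pi_{c,n}\|_{\TV} < 1/4 \Big\}.
\]
Recall that the distance in this display is nonincreasing in $t$ \cite[Chapter 4]{lp}.

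\begin{theorem} \label{thm:main}
Let $x_\star \approx 1.278$ solve $x e^x/(1+e^x) = 1$, and put $c_\star = -1 - x_\star - e^{x_\star} \approx -5.87$.
\begin{itemize}
\item If $c > c_\star$, then as $n \to \infty$,
\begin{equation} \label{eq:fast}
\tau(K_{c,n}) = O(\log n).
\end{equation}
\item If $c < c_\star$, then for some $\psi_c > 0$ and all $n \geq 1$,
\begin{equation} \label{eq:slow}
\tau(K_{c,n}) \geq \exp(\psi_c n)/4.
\end{equation}
\item If $c = c_\star$ and $\gamma \in (0,1/4)$, then for all sufficiently large $n$,
\begin{equation} \label{eq:critlower}
\tau(K_{c,n}) \geq 2n^\gamma.
\end{equation}
\item If $c = c_\star$, then as $n \to \infty$,
\begin{equation} \label{eq:critupper}
\tau(K_{c,n}) = O(n \log n).
\end{equation}
\end{itemize}
\end{theorem}

This implies Theorem 1 of \cite{kqww}, which has the denominator $8$ in \eqref{eq:slow} and $O(n^5)$ in \eqref{eq:critupper}.

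Section \ref{sec:general} proves the two lemmas described above. We apply them to obtain \eqref{eq:fast} in Section \ref{sec:fast}, \eqref{eq:slow} in Section \ref{sec:slow}, and the two critical bounds in Section \ref{sec:critical}.

\section{General Strategies for the Proof} \label{sec:general}

\subsection{The mean map and its fixed point}

We regard $m$ as a function on $\mathbb{R}$. Its derivatives are
\begin{equation} \label{eq:derivs}
m' = c\,m(1-m), \qquad m'' = c^2 m(1-m)(1-2m).
\end{equation}
When $c < 0$, the map $m$ is positive and strictly decreasing with $m(0) = 1/2$. It therefore has a unique fixed point $p$, and $0 < p < 1/2$. In this case we write
\[
\lambda = -m'(p) = |c|\,p(1-p).
\]

\begin{lemma} \label{lem:threshold}
Let $c < 0$. Then $\lambda < 1$, $\lambda = 1$ or $\lambda > 1$ according as $c > c_\star$, $c = c_\star$ or $c < c_\star$. Also, $|c_\star| < 8$.
\end{lemma}

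\begin{proof}
Put $z = |c|p$. The fixed point equation reads $p = 1/(1+e^z)$, so
\[
|c| = z + ze^z, \qquad \lambda = \frac{ze^z}{1+e^z}.
\]
Both expressions are strictly increasing in $z > 0$, and at $z = x_\star$ they equal $|c_\star|$ and $1$. The second exceeds $1$ at $z = 3/2$, so $x_\star < 3/2$ and $|c_\star| < 5/2 + e^{3/2} < 8$.
\end{proof}

Fluctuations around the mean will be controlled by Hoeffding's inequalities.

\begin{lemma}[Hoeffding \cite{hoeffding}] \label{lem:hoeffding}
Let $\bar{S}$ be the average of $n$ independent random variables with values in $[0,1]$. For $\alpha \in \mathbb{R}$, $\delta > 0$ and either choice of sign,
\[
E e^{-\alpha \bar{S}} \leq \exp\Big( -\alpha E\bar{S} + \frac{\alpha^2}{8n} \Big), \qquad
P\big( \pm(\bar{S} - E\bar{S}) \geq \delta \big) \leq e^{-2n\delta^2}.
\]
\end{lemma}

\subsection{A technique for upper bounding the mixing time}

For $c \neq 0$, $\alpha > 0$ and $x \in [0,1]$, define
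\begin{equation} \label{eq:g}
g_\alpha(x) = \log|m'(x)| + \alpha\,[x - m(x)] - \frac{\alpha}{n}\Big[ \frac12 - m(x) - \frac{\alpha}{8} \Big].
\end{equation}

\begin{lemma} \label{lem:upper}
If $g_\alpha \leq -\kappa$ on $[0,1]$ for some $\kappa > 0$, then
\[
\tau(K_{c,n}) \leq 1 + \frac{\alpha + \log(4n)}{\kappa}.
\]
\end{lemma}

\begin{proof}
For $x \in [0,1]$, let
\[
f(x) = e^{-\alpha x}, \qquad F(x) = \big[ 1 - m(x) + m(x) e^{-\alpha/n} \big]^n,
\]
so that $E[f(X_{t+1}) \mid X_t] = F(X_t)$. Differentiating gives
\[
\left| \frac{F'(x)}{f'(x)} \right|
= |m'(x)|\, e^{\alpha x} \cdot \frac{1 - e^{-\alpha/n}}{\alpha/n} \cdot \big[ 1 - m(x) + m(x) e^{-\alpha/n} \big]^{n-1}.
\]
The product of the last two factors is $E e^{-\alpha \bar{S}}$, where $\bar{S}$ is the average of $n$ independent variables, one uniform on $[0,1]$ and the others $\mathsf{Ber}(m(x))$. Since $E\bar{S} = m(x) + [1/2 - m(x)]/n$, Lemma \ref{lem:hoeffding} gives $|F'/f'| \leq e^{g_\alpha} \leq e^{-\kappa}$. As $f$ is monotone, integration yields
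\begin{equation} \label{eq:contract}
|F(x) - F(y)| \leq e^{-\kappa}\, |f(x) - f(y)|, \qquad x,y \in [0,1].
\end{equation}

Now run two copies of the chain, from $X_0 = x$ and $X_0' \sim \pi_{c,n}$. At each step draw fresh independent uniform variables $U_1, \dots, U_n$ on $[0,1]$, and set
\[
X_{t+1} = \frac1n \sum_{i=1}^n \ind\{U_i \leq m(X_t)\}, \qquad
X_{t+1}' = \frac1n \sum_{i=1}^n \ind\{U_i \leq m(X_t')\}.
\]
Given $(X_t, X_t')$, the difference $f(X_{t+1}) - f(X_{t+1}')$ is either always nonnegative or always nonpositive. Hence
\[
E\big[\, |f(X_{t+1}) - f(X_{t+1}')| \;\big|\; X_t, X_t' \,\big] = |F(X_t) - F(X_t')|.
\]
For distinct $x,y \in \Omega_n$ we have $\alpha e^{-\alpha}/n \leq |f(x) - f(y)| \leq \alpha$. Iterating \eqref{eq:contract} therefore gives $E|f(X_t) - f(X_t')| \leq \alpha e^{-\kappa t}$. By the coupling inequality and Markov's inequality,
\[
\|K_{c,n}^t(x,\cdot) - \pi_{c,n}\|_{\TV} \leq P(X_t \neq X_t') \leq n e^{\alpha - \kappa t}.
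\]
This is less than $1/4$ once $t > [\alpha + \log(4n)]/\kappa$.
\end{proof}

\subsection{A technique for lower bounding the mixing time}

For $c < 0$, the chain tends to jump from one side of $p$ to the other. It has not mixed as long as we can predict the side.

\begin{lemma} \label{lem:lower}
Let $c < 0$, let $\delta > 0$, and let $T$ be an integer with $0 \leq T \leq e^{2n\delta^2}/4$. Suppose that $u_0, \dots, u_T \in (0,p]$ satisfy
\begin{equation} \label{eq:margin}
u_{t+1} \leq \lambda u_t - c^2 u_t^2 - \delta, \qquad 0 \leq t < T.
\end{equation}
Then $\tau(K_{c,n}) > T$.
\end{lemma}

\begin{proof}
Choose a sign $s_T \in \{-1,1\}$ for which $A = \{x \in \Omega_n : s_T(x-p) > 0\}$ has $\pi_{c,n}(A) \leq 1/2$. Put
\[
s_t = (-1)^{T-t} s_T, \qquad A_t = \{x \in \Omega_n : s_t(x-p) \geq u_t\}.
\]
Since $u_0 \leq p < 1-p$, the set $A_0$ contains $0$ or $1$. Start the chain there.

Let $t < T$ and $x \in A_t$. Because $m$ is decreasing and $|m''| \leq c^2$, Taylor's theorem at $p$ gives
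\[
s_{t+1}[m(x) - p] \geq s_{t+1}[m(p + s_t u_t) - p] \geq \lambda u_t - c^2 u_t^2 \geq u_{t+1} + \delta.
\]
By Lemma \ref{lem:hoeffding}, a step from $x$ misses $A_{t+1}$ with probability at most $e^{-2n\delta^2}$. Summing over the time of the first miss, we get $P(X_T \notin A_T) \leq T e^{-2n\delta^2} \leq 1/4$. Since $A_T \subset A$,
\[
P(X_T \in A) - \pi_{c,n}(A) \geq 3/4 - 1/2 = 1/4. \qedhere
\]
\end{proof}

\section{Fast Mixing when $c > c_\star$} \label{sec:fast}

To use Lemma \ref{lem:upper}, we must choose $\alpha$. For negative $c$, we choose it so that $g_\alpha$ is largest at the fixed point.

\begin{lemma} \label{lem:alpha}
Let $c < 0$, and set
\[
\alpha_n = \frac{|c|(1-2p)}{1 + (1-1/n)\lambda} \in (0,|c|).
\]
Then the maximum of $g_{\alpha_n}$ on $[0,1]$ is $-\kappa_n$, where
\[
\kappa_n = -\log\lambda + \frac{\alpha_n}{n}\Big( \frac12 - p - \frac{\alpha_n}{8} \Big).
\]
\end{lemma}

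\begin{proof}
By \eqref{eq:derivs} and \eqref{eq:g},
\[
g_\alpha' = c(1-2m) + \alpha - \alpha(1-1/n)\,m', \qquad
g_\alpha'' = -2c\,m' - \alpha(1-1/n)\,m''.
\]
On $[0,1]$ we have $c\,m' > 0$, and $m'' \geq 0$ because $m \leq 1/2$. So $g_\alpha$ is concave. The choice $\alpha = \alpha_n$ makes $g_\alpha'(p) = 0$, and the maximum is then $g_{\alpha_n}(p) = -\kappa_n$.
\end{proof}

We now deduce \eqref{eq:fast}. For $c = 0$ the chain is stationary after one step, which leaves two cases.

\medskip
\noindent{\bf Case 1:} $c_\star < c < 0$. Here $\lambda < 1$ by Lemma \ref{lem:threshold}. Since $\alpha_n$ is bounded, $\kappa_n \to -\log\lambda > 0$, and Lemma \ref{lem:upper} gives $\tau(K_{c,n}) = O(\log n)$.

\medskip
\noindent{\bf Case 2:} $c > 0$. Take $\alpha = c$. Using $[1-m(x)]e^{cx} = m(x)$ and $ze^{-z} \leq 1/e$, we find
\[
m'(x)\, e^{c[x - m(x)]} = m(x) \cdot c\,m(x)\, e^{-c\,m(x)} \leq 1/e.
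\]
Thus $g_c \leq -1 + (c/2 + c^2/8)/n$. For large $n$, Lemma \ref{lem:upper} applies with $\kappa = 1/2$ and gives $\tau(K_{c,n}) = O(\log n)$.

\section{Slow Mixing when $c < c_\star$} \label{sec:slow}

Now $\lambda > 1$ by Lemma \ref{lem:threshold}, so a constant margin can be maintained. Fix $u \in (0,p]$, depending only on $c$, so small that
\[
\delta := (\lambda - 1)u - c^2u^2 > 0.
\]
The sequence $u_t = u$ satisfies \eqref{eq:margin}. Put $\psi_c = 2\delta^2$ and $T = \lfloor e^{\psi_c n}/4 \rfloor$. For every $n \geq 1$, Lemma \ref{lem:lower} gives $\tau(K_{c,n}) \geq T+1 > e^{\psi_c n}/4$, which proves \eqref{eq:slow}.

\section{Polynomial Mixing when $c = c_\star$} \label{sec:critical}

In this section $\lambda = 1$, by Lemma \ref{lem:threshold}.

\subsection{A lower bound on the mixing time}

We let the margin shrink linearly. Given $\gamma \in (0,1/4)$, put
\[
T = \lceil 2n^\gamma \rceil, \qquad u = \frac{1}{4c^2T}, \qquad \delta = c^2u^2, \qquad u_t = u - 2t\delta.
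\]
Since $2T\delta = u/2$, we have $u_t \in [u/2,u]$ for $0 \leq t \leq T$. Hence $c^2u_t^2 \leq \delta$, and \eqref{eq:margin} holds. Moreover, $2n\delta^2 = n/(128c^4T^4)$ is of order $n^{1-4\gamma}$. For large $n$ we therefore have both $u \leq p$ and $T \leq e^{2n\delta^2}/4$. Lemma \ref{lem:lower} gives $\tau(K_{c,n}) > T \geq 2n^\gamma$, which proves \eqref{eq:critlower}.

\subsection{An upper bound on the mixing time}

With $\lambda = 1$, the quantities in Lemma \ref{lem:alpha} satisfy $\alpha_n \to |c_\star|(1/2-p)$ and
\[
n\kappa_n = \alpha_n\Big( \frac12 - p - \frac{\alpha_n}{8} \Big)
\;\longrightarrow\; |c_\star| \Big( \frac12 - p \Big)^2 \Big( 1 - \frac{|c_\star|}{8} \Big).
\]
The limit is positive because $p < 1/2$ and $|c_\star| < 8$. Lemma \ref{lem:upper} then gives $\tau(K_{c,n}) = O(n\log n)$. This proves \eqref{eq:critupper} and completes the proof of Theorem \ref{thm:main}.

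\begin{remark}
The proof of Lemma \ref{lem:upper} shows why the chain can contract although $|m'(p)| = 1$. Differentiation replaces one of the $n$ Bernoulli variables, whose mean at the fixed point is $p < 1/2$, by a uniform variable of mean $1/2$. This gains $\alpha(1/2-p)/n$ in the exponent, while the fluctuations cost at most $\alpha^2/(8n)$. For our choice of $\alpha$ and large $n$, the gain is the larger of the two.
\end{remark}

\section{Conclusion}

The phase transition of \cite{kqww} follows from one contraction estimate and one union bound. At the threshold, Theorem \ref{thm:main} leaves a gap between $n^{1/4-o(1)}$ and $n\log n$. Glauber dynamics for the critical Curie--Weiss model needs order $n^{3/2}$ single-site updates \cite{llp}, or order $n^{1/2}$ sweeps. This suggests that $\tau(K_{c_\star,n})$ has order $n^{1/2}$, which we have not proved. It would also be of interest to know whether exponential distances, with one exponent per layer, reach the threshold for RBMs with unequal layers or nonzero biases.

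\end{document}
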